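# Tracking Limits of Reparametrized Gradient Algorithms with Gaussian Inputs

Claude

*Autonomous unpublished manuscript*

*Abstract*—**Hill and Williamson wrote LMS and two exponentiated gradient (EG) algorithms as one additive update followed by a link function, and proposed tailoring the link to prior knowledge of the target. This paper studies how much any link can achieve when the target moves. Inputs are Gaussian and independent in time, the noise is Gaussian with bounded but possibly varying power, and performance is the worst-case long-run excess mean squared error (MSE).**

**For every compact symmetric convex set of targets and every input covariance we define an index $r$. At fixed accuracy and signal-to-noise ratio, no link can follow a drift much faster than $1/r$. An explicit link attains this rate up to a squared Gaussian width, which for a polytope is at most logarithmic in the number of vertices. The limit holds for every algorithm that ignores the order of its past input–error pairs. A filter that forgets is not subject to it.**

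**For the $\ell_1$ ball with $k$ white inputs, $r=\lceil\sqrt k\rceil$. In this case, for long filters and a range of drift rates, we find the minimax error over all links with its exact constant. An optimal link is built from the tangent.**

*Keywords*—**Exponentiated gradient, Link function, Mean squared error, Tracking, Dual averaging, Minimax bounds.**

## I. Introduction

PRIOR knowledge can be built into the LMS algorithm by changing its parametrization. The best known example is the EG± algorithm [2], whose loss on a fixed sparse target grows only logarithmically with the filter length. Hill and Williamson [1] compared such algorithms at equal steady-state MSE, with echo cancellation in mind. They left open the treatment of correlated inputs, and the design of a parametrization to suit given prior knowledge. The present paper addresses both for an algorithm that runs indefinitely while its target moves.

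At trial $t$ the algorithm holds weights $w_t\in\mathbb R^k$ and receives

$$x_t\sim N(0,R),\qquad y_t=u_t\cdot x_t+\sigma_t n_t,\qquad n_t\sim N(0,1).$$

Here $x_t$ and $n_t$ are independent of each other, and jointly independent of $(u_t,\sigma_t)$ and all earlier trials. The error is $e_t=y_t-w_t\cdot x_t$. With the learning rate absorbed into the *link* $\psi$, the family of [1] is

$$z_1=0,\qquad z_{t+1}=z_t+e_tx_t,\qquad w_t=\psi(z_t). \tag{1}$$

A linear link gives LMS, a hyperbolic sine gives EGU±, and a normalized hyperbolic sine gives EG±. We allow any Borel map $\psi$.

Prior knowledge is a compact convex set $K=-K$, with gauge $\|\cdot\|_K$. Let $\mathcal F_t$ contain everything up to the end of trial $t$. A process $(u_t,\sigma_t)$ is an *admissible environment* if

$$u_t\in K,\qquad 0\le\sigma_t\le\sigma,\qquad \limsup_{T\to\infty}\frac1T\sum_{t\le T}\mathrm E\big\|\mathrm E[u_{t+1}-u_t\mid\mathcal F_t]\big\|_K\le V. \tag{2}$$

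This includes targets in $K$ with path length $V$ per trial, and first-order Markov targets in $K$ with time constant $1/V$. With $v_t=u_t-w_t$, the worst-case excess MSE of an algorithm is

$$D=\sup_{\text{admissible}}\ \limsup_{T\to\infty}\frac1T\sum_{t\le T}\mathrm E[v_t^TRv_t].$$

Links and related updates have been derived from prior distributions in [3], [4]. For a fixed comparator, a well chosen link is nearly minimax optimal in great generality [5]. Tracking guarantees are usually obtained by adding a projection to (1), as in [6].

The closest lower bound known to us is that of Jacobsen and Cutkosky [7] (see also [8]). They show that odd monotone functions of a gradient sum cannot track under one-dimensional adversarial linear losses. That argument does not extend to squared loss, where the error feeds back into the sum and LMS does track. The obstruction found here depends on the geometry of $K$ and $R$, and requires no monotonicity.

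## II. Symmetric Algorithms

The state $z_t$ in (1) does not depend on the order of its summands. This is the only property that our lower bounds use. Call an algorithm *symmetric* if $w_t=f_t(\zeta_1,\dots,\zeta_{t-1})$, where $\zeta_t=(x_t,e_t)$ and each Borel function $f_t$ is invariant under permutations of its arguments.

No limit is placed on memory or computation. The class contains every link, the time-varying links of dual averaging, and normalized or signed updates $z_{t+1}=z_t+g(x_t,e_t)$. Leakage, projection of the state, and proportionate updates generally fall outside it.

Write $x_t=A\tilde x_t$, with $A$ of full column rank and $\tilde x_t$ white, and replace $K$ by $A^TK$. This maps links to links and symmetric algorithms to symmetric algorithms. In these whitened coordinates let $|\cdot|$ be the Euclidean norm and $\rho=\max_{u\in K}|u|$. For $0<\epsilon\le\rho$, the directions in which $K$ reaches distance $\epsilon$ form the set

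$$\mathcal C=\{g:\ |g|=1,\ \epsilon g\in K\}.$$

Define $r(\epsilon)$ to be the least positive integer $r$ for which some symmetric matrix $P$ satisfies

$$0\preceq P\preceq I,\qquad \mathrm{Tr}(P)\le r,\qquad g^TPg\ge 1/r\quad\text{for all }g\in\mathcal C. \tag{3}$$

Equivalently, a suitably distributed random subspace of dimension at most $r$ captures, on average, a fraction $1/r$ of the energy of each direction. The definition is similar in spirit to the statistical query dimensions of [9]. We also need the squared Gaussian width

$$h(\epsilon)=\Big(\mathrm E\max_{g\in\mathcal C}g\cdot\tilde x\Big)^2\ge 2/\pi .$$

If $K$ is a polytope with $m$ vertices, then $h(\epsilon)\le2\rho^2\epsilon^{-2}\log m$, whatever the covariance.

## III. MSE / Drift Relationships

Noise makes $z_t$ diffuse. A symmetric algorithm can notice a change of target only in directions where it has checked this diffusion. It can check the diffusion only by making prediction errors. Theorem 1 measures the resulting cost. The proofs are in the appendix, and $C$ denotes an absolute constant.

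**Theorem 1:** Let $K$ and $R$ be as above, and let $0<\epsilon\le\min(\rho,\sigma/100)$. Write $r=r(\epsilon)$ and $h=h(\epsilon)$.

(a) If $V\ge C\epsilon^2/(\sigma^2r)$, then every symmetric algorithm has $D\ge\epsilon^2/8$.

(b) If $V\le\epsilon^4/\big(\rho^2(\sigma^2+\rho^2)\,r\,h\big)$, then some link in (1) has $D\le C\epsilon^2$.

(c) If $V\le\epsilon^4/\big(\rho^2(\sigma^2+\rho^2)\,h\big)$, then some algorithm with exponential forgetting has $D\le C\epsilon^2$.

The target in (a) is piecewise constant and independent of the inputs. The link in (b) is

$$\psi(z)=s+(I-\Pi)\,\hat u(s),\qquad s=\eta\,\Pi z. \tag{4}$$

Here $\Pi$ projects onto a subspace of dimension $O(rh)$ obtained from $P$, and $\hat u$ solves a convex program over $K$. Thus LMS runs on the subspace, and a memoryless decoder supplies the remaining components.

Adapting a compressed filter and then decoding was proposed for sparse systems in [10]. Our decoder is a polyhedral estimate in the sense of [11]. The proof of (a) uses a hybrid argument like that of [12]. Part (c) is in the spirit of [6] and is included for comparison.

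**Corollary 1:** Consider a sequence of problems with $\rho$ and $\sigma$ fixed, in which $K$ is a polytope with $m$ vertices and $R$ is arbitrary. Symmetric algorithms can achieve $D\to0$ only if $Vr(\epsilon)\to0$ for every fixed $\epsilon$. Links achieve it if $Vr(\epsilon)\log m\to0$ for every fixed $\epsilon$. With forgetting, $V\log m\to0$ suffices.

*Proof:* If $D\to0$, then (a) gives $Vr(\epsilon)\le Vr(\epsilon')\le C\epsilon'^2/\sigma^2$ eventually, for every small $\epsilon'\le\epsilon$. The other claims follow from (b) and (c) by letting $\epsilon$ decrease slowly. ∎

The main case of [1], the $\ell_1$ ball of radius $U$ with white input, can be solved exactly. A heuristic calculation suggests the answer. The density on $[-L,L]$ with least Fisher information is a squared cosine [13], and its logarithmic derivative is a tangent. Holding one coordinate of $z_t$ in this distribution costs an excess MSE of $\pi^2\sigma^4/(4L^2)$. A new tap must push its coordinate a mean distance $L$ before it is noticed. The total is $k\pi^2\sigma^4/(4L^2)+UVL$, whose minimum over $L$ is

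$$D_*=3\Big(\frac{\pi\sigma^2UV}{4}\Big)^{2/3}k^{1/3}.$$

**Theorem 2:** Let $R=I$ and $K=\{u:\|u\|_1\le U\}$. Fix $U,\sigma>0$, and let $k\to\infty$ with

$$k^{-2}\log^3k\ll V\ll k^{-1/2}\log^{-3}k .$$

The infimum of $D$ over symmetric algorithms and its infimum over links both equal $(1+o(1))D_*$.

To attain this value, put $c=\sqrt{D_*/(3k)}$ and choose $\beta$ with $c\log k\ll\beta\ll\min(D_*,k^{-1/2})$. Let $\phi$ solve

$$\sigma^2\phi'=c^2+\min(\phi^2,\beta|\phi|),\qquad\phi(0)=0. \tag{5}$$

Take $\psi(z)$ to be the Euclidean projection of $(\phi(z_1),\dots,\phi(z_k))$ onto the Euclidean ball of radius $2U$.

Here $A\ll B$ means $A/B\to0$. The stated range of $V$ is what makes the choice of $\beta$ possible. The function $\phi(z)$ equals $c\tan(cz/\sigma^2)$ until its magnitude reaches $\beta$, and grows exponentially thereafter.

## IV. Examples

Let $K$ be the unit $\ell_1$ ball, and let $R$ have unit diagonal. The whitened coordinate directions belong to $\mathcal C$. Averaging (3) over them gives $1/r\le r\|R\|/k$. Taking $P$ proportional to the identity gives an upper bound, so

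$$\sqrt{k/\|R\|}\ \le\ r(\epsilon)\ \le\ \big\lceil\sqrt{\operatorname{rank}R}\,\big\rceil .$$

Hence $r=\lceil\sqrt k\rceil$ for white input. It remains of order $\sqrt k$ when $R$ is the Toeplitz matrix of a bounded power spectrum.

Other correlations can reduce $r$ greatly. Let $R=(I+B)/2$, where $B$ is the Gram matrix of $k$ unit vectors in dimension $d=O(\epsilon^{-4}\log k)$ with mutual inner products at most $\epsilon^2/2$ in magnitude. If $\|u\|_1\le1$ and $u^TRu=\epsilon^2$, then $u^TBu\ge3\epsilon^2/4$. The range of $B$ therefore holds at least $3/8$ of the energy of each direction in $\mathcal C$. A multiple of the projection onto this range gives $r=O(\sqrt d)$, although $R\succeq I/2$.

### A. Algorithm Comparison

For white input, Corollary 1 shows that a filter with forgetting follows targets in the $\ell_1$ ball whose lifetime is much longer than $\log k$. In the worst case EG±, EGU± and every other link need a lifetime much longer than $\sqrt k$.

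This is consistent with the experiments of [1] and the bounds of [2], which start from $z=0$ with a fixed target. The logarithmic dependence on $k$ available from that starting point cannot be sustained by any reparametrization.

## V. Conclusion

For polytopes with polynomially many vertices, the index $r$ determines, up to a logarithmic factor and for every input covariance, how fast a target can move while a link tracks it with vanishing error. For the $\ell_1$ ball with white input, in the range of Theorem 2, a tangent link is asymptotically optimal among all symmetric algorithms.

Three restrictions remain. The two sides of Theorem 1 differ by powers of $\epsilon$ and by $h$, which is large for sets such as the Euclidean ball. The lower bounds use small changes of noise power, of the kind caused when a reflection enters the span of the filter. Finally, the input vectors are independent in time, so tapped delay lines are not covered.

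## Appendix

We whiten the input and scale so that $\sigma=1$. Let $\gamma$ be the standard Gaussian law on $\mathbb R^{k+1}$. The following standard facts are used.

- **(F1)** $\mathrm E_{\mathbb P}f\le\mathrm{KL}(\mathbb P\|\mathbb Q)+\log\mathrm E_{\mathbb Q}e^f$. The relative entropy is the least constant for which this holds for all bounded Lipschitz $f$ [14].
- **(F2)** Any law $\mathbb P$ can be coupled to $\gamma$ with mean squared distance at most $2\,\mathrm{KL}(\mathbb P\|\gamma)$ [15].
- **(F3)** For a smooth function $f$ of a standard Gaussian vector, $\|f-\mathrm Ef\|_4\le C\|\,|\nabla f|\,\|_4$ [16].
- **(F4)** Let $\mathcal T$ be a bounded symmetric set of Gaussian width $w$, and let $\Gamma$ be a standard Gaussian matrix with $d$ rows. Then $\mathrm E\sup_{g\in\mathcal T}\big||\Gamma g|-\sqrt d\,|g|\big|\le Cw$. Linear contractions do not increase $w$, and $\mathcal T$ contains a $\frac12$-net of size at most $e^{Cw^2}$ [17].

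### I. Two Lemmas on Symmetric Algorithms

Fix a symmetric algorithm, and let $Z_t$ be the unordered list of $\zeta_1,\dots,\zeta_t$. It determines $w_{t+1}$, so $Z_{t+1}$ is a function of $Z_t$ and $(x_{t+1},y_{t+1})$.

Our environments have a finite-valued state $\chi_t$, drawn before trial $t$, which determines $(u_t,\sigma_t)$. In the *idle* state, $u_t=0$ and $\sigma_t=1$.

Attach to each state a reference law for $\zeta_t$, equal to $\gamma$ for the idle state. Let $d_t$ be the expected relative entropy, from the reference law, of the law of $\zeta_t$ given $(\chi_{\le t},\zeta_{<t})$. If the reference is $\gamma$ and $1-a^2\le\sigma_t^2\le1$ with $a^2\le\frac12$, this relative entropy is

$$\tfrac12\big(|v_t|^2+\sigma_t^2-1-\log\sigma_t^2\big)\le\tfrac12\big(|v_t|^2+a^4\big). \tag{6}$$

Let $J_t$ be the mutual information $I(\chi_t;\zeta_{<t}\mid\chi_{<t})$.

**Lemma 1:** Let $\mathcal G$ be a finite family of simple functions with $\int e^g\,d\gamma\le1$. If $g_t\in\mathcal G$ is chosen as a function of $Z_t$, then

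$$\sum_{t\le T}\mathrm E[g_t(\zeta_t);\chi_t\text{ idle}]\le\sum_{t\le T}(d_t+J_t)+m\log(T+1),$$

where $m$ depends only on $\mathcal G$.

*Proof:* Define $\mathbb Q$ by giving $\chi_{\le T}$ its true law and then drawing the $\zeta_t$ independently from their reference laws. By the chain rule, the true law has relative entropy $\sum(d_t+J_t)$ from $\mathbb Q$. By (F1) it suffices to show that

$$\mathrm E_{\mathbb Q}\exp\sum_{t\text{ idle}}g_t(\zeta_t)\le(T+1)^m.$$

Condition on the states and the non-idle samples, and renumber the idle samples $1,\dots,n$. They are independent with law $\gamma$, and $g_t$ is a symmetric function of the first $t$.

Up to a null set, partition the space into $m$ cells of masses $\gamma_l>0$ on which all members of $\mathcal G$ are constant. Let $N_{t,l}$ be the cell counts after $t$ samples, and let $\pi_t$ be their multinomial probability. If $\zeta_t$ lies in cell $l$, then $\pi_t/\pi_{t-1}=t\gamma_l/N_{t,l}$.

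Given the unordered first $t$ samples and all later samples, $\zeta_t$ lies in cell $l$ with probability $N_{t,l}/t$. The factor $e^{g_t(\zeta_t)}\pi_t/\pi_{t-1}$ therefore has conditional mean at most one, and all later factors are determined by the conditioning. Removing the factors in the order $t=1,\dots,n$ shows that the mean of $\exp\sum g_t(\zeta_t)$, given the whole unordered list, is at most $1/\pi_n$. Finally, $\mathrm E[1/\pi_n]$ is the number of possible count vectors, which is at most $(T+1)^m$. ∎

Long-run averages below are taken along one sequence of horizons, thinned as needed so that they converge. Let $\iota>0$ be the long-run fraction of idle trials, and let $\langle\cdot\rangle$ be the long-run mean over idle trials.

Let $\mathrm{avg}_j$ be a weighted average over finitely many vectors $a_j$, with

$$|a_j|\le a\le1/100,\qquad \|\mathrm{avg}_j\,a_ja_j^T\|\le\varsigma^2 .$$

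Let $\gamma_j$ be the law of $(x,y)$ for target $a_j$ and noise power $1-|a_j|^2$, and put $\Lambda_j=d\gamma_j/d\gamma$. Write $M_0$ and $M_j$ for the transition kernels of the list $Z$ when $(x,y)$ is drawn from $\gamma$ and from $\gamma_j$.

**Lemma 2:** Let $\Delta\le1$, and suppose that the long-run averages of $2(d_t+J_t)$ and of $\mathrm E[|w_t|^2;\text{idle}]$ are at most $\iota\Delta$. Let $H_{t,j}\in[0,B]$ be functions of $Z_t$, and put $b_t=\mathrm{avg}_jH_{t,j}a_j$. If $\lambda>0$ and $\lambda B\varsigma\le\frac12$, then

$$\big\langle\mathrm{avg}_jH_{t,j}\,(1-\Lambda_j(x_t,y_t))\big\rangle\le\frac\Delta\lambda+\lambda\langle|b_t|^2\rangle+C_B\big(\lambda^3\varsigma^4+\lambda\varsigma^2\sqrt\Delta+a\varsigma\sqrt\Delta\big), \tag{7}$$

where $C_B$ depends only on $B$.

*Proof: Reduction to one trial.* Choose $t$ uniformly up to the horizon, condition on its being idle, and take a weak limit $(H,x,e,y)$ of $((H_{t,j})_j,x_t,e_t,y_t)$. The laws are tight, $(x,y)\sim\gamma$, and $\mathrm E(y-e)^2\le\Delta$. Both averages in (7) become expectations under the limit, because $H$ is bounded and $(x_t,y_t)$ has a fixed law.

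For bounded Lipschitz $f$, the functions $f(H,\cdot)-\log\int e^{f(H,\cdot)}d\gamma$ can be approximated uniformly from below by a finite family of simple functions. Lemma 1 gives

$$\mathrm Ef(H,x,e)\le\Delta/2+\mathrm E\log\int e^{f(H,\cdot)}d\gamma .$$

Jensen's inequality and (F1) now yield

$$\mathrm E\,\mathrm{KL}\big(\mathrm{Law}(x,e\mid H)\,\|\,\gamma\big)\le\Delta/2. \tag{8}$$

By (F2) there is a pair $(x',y')\sim\gamma$, independent of $H$, with $\mathrm E|x-x'|^2+\mathrm E(e-y')^2\le\Delta$. In particular $\|y-y'\|_2\le2\sqrt\Delta$.

Put $\Xi_j=\Lambda_j-1-y\,a_j\cdot x$ and $F=\mathrm{avg}_jH_j\Xi_j$. The left side of (7) equals $-\mathrm E[y\,b\cdot x]-\mathrm EF(x,y)$. We will use the Cauchy–Schwarz bound

$$|\mathrm{avg}_j\,c_ja_j|\le\varsigma\,(\mathrm{avg}_j\,c_j^2)^{1/2}. \tag{9}$$

In particular $|b|\le B\varsigma$.

*The bilinear term.* The $\gamma$-mean of $\exp(-\lambda e\,b\cdot x)$ is $(1-\lambda^2|b|^2)^{-1/2}$. By (F1) and (8),

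$$-\mathrm E[e\,b\cdot x]\le\frac{\Delta}{2\lambda}+\frac\lambda2\mathrm E|b|^2+\frac{\lambda^3B^4\varsigma^4}2 .$$

Also $\mathrm E[(e-y)\,b\cdot x]\le\Delta/(2\lambda)+\frac\lambda2\mathrm E(b\cdot x)^2$. Comparison with $x'$ gives $\mathrm E(b\cdot x)^2\le\mathrm E|b|^2+3B^2\varsigma^2\sqrt\Delta$. These bounds account for all but the last term of (7).

*The remainder.* Terms with $a_j=0$ vanish. For the others put $q=|a_j|$ and $\xi_j=a_j\cdot x/q$, so that

$$\Lambda_j=(1-q^2)^{-1/2}\exp\frac{2q\xi_jy-q^2(\xi_j^2+y^2)}{2(1-q^2)} .$$

Taylor's theorem in $q$ bounds $\Xi_j$, and its derivatives in $(\xi_j,y)$ up to order three, by $Cq^2e^{(\xi_j^2+y^2)/64}$. By (9), for $n=0,1,2$,

$$|\nabla_x\partial_y^nF|\le CBa\varsigma\,e^{y^2/64}A(x),\qquad A(x)^2=\mathrm{avg}_j\,e^{\xi_j^2/32}. \tag{10}$$

The function $A^2$ is convex, and $\|A(x)\|_4\le C$. Hölder's inequality therefore gives

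$$\mathrm E|F(x,y)-F(x',y)|\le CBa\varsigma\sqrt\Delta .$$

For each fixed $H$ and $s$, the variable $F(x',s)$ and its $s$-derivatives have mean zero, because $y$ is standard normal under every $\gamma_j$. By (F3) and (10), $\|\partial_s^nF(x',s)\|_4\le CBa\varsigma e^{s^2/64}$. Consequently

$$W=\sup_se^{-s^2/32}|\partial_sF(x',s)|\le\int e^{-s^2/32}\big(|s\,\partial_sF|+|\partial_s^2F|\big)\,ds$$

has $\|W\|_4\le CBa\varsigma$. Now

$$|F(x',y)-F(x',y')|\le|y-y'|\,e^{(y^2+y'^2)/32}\,W .$$

By Hölder's inequality with exponents $(2,4,4)$, its mean is at most $CBa\varsigma\sqrt\Delta$. Since $\mathrm EF(x',y')=0$, this proves (7). ∎

### II. The Proof of Theorem 1

#### A. Part (a)

Suppose first that $r\ge2$. Since (3) fails for $r-1$, the minimax theorem gives a finitely supported distribution of directions $g_j\in\mathcal C$ for which the $r-1$ largest eigenvalues of $\Sigma=\mathrm{avg}_j\,g_jg_j^T$ sum to less than $1/(r-1)$. We may take it to be symmetric under $g\mapsto-g$. Let $Q$ project onto the remaining eigenvectors. Then

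$$\mathrm{avg}_j|g_j-Qg_j|^2\le2/r,\qquad\|Q\Sigma Q\|\le4/r^2. \tag{11}$$

For $r=1$, (11) holds with $Q=I$ and any pair $\pm g$. Put $a_j=\epsilon Qg_j$ and $\varsigma=2\epsilon/r$.

Divide time into blocks of length $N=\lceil c_0r/\epsilon^2\rceil$, where $c_0$ is a small absolute constant. Independently, each block is idle with probability $\frac12$. Otherwise it has a random index $j$, target $\epsilon g_j$, and noise power $1-|a_j|^2$. If $R$ is singular, lift these targets to the original set $K$, respecting signs. The drift is at most $1/N$, so the environment is admissible when $C\ge1/c_0$.

We may assume $D\le\epsilon^2$. Take every reference law to be $\gamma$. Then $J_t=0$, and by (6) Lemma 2 applies with $\Delta=4\epsilon^2$.

Let $p$ be the law of $Z_{t-1}$ given that trial $t$ is idle. For a suitable indicator $H_{t,j}$ of $Z_t$, the total variation distance between $pM_0$ and $pM_j$ equals $\mathrm E[H_{t,j}(1-\Lambda_j)\mid\text{idle}]$. Applying (7) with $B=1$ and $\lambda=\sqrt\Delta/(2\varsigma)$ bounds the average of this distance over $t$ and $j$ by $C\epsilon^2/r$.

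Compare an idle block with a block of samples from $\gamma_j$. Both start from the same law of $Z$. Markov kernels contract total variation, so the distance between the two laws is at most the sum of the one-step distances just bounded. At most $N-1\le c_0r/\epsilon^2$ samples of the block precede any prediction. The average distance at the time of prediction is therefore at most $Cc_0$.

A true active block has target $\epsilon g_j$ in place of $a_j$. This costs relative entropy at most $\epsilon^2|g_j-Qg_j|^2$ per sample. By (11) and Pinsker's inequality, it adds at most $\sqrt{c_0}$ to the average distance. Choose $c_0$ so that the total is at most $\frac14$.

Under the idle law, $w_t$ does not depend on $j$, so $w_t\cdot g_j\le0$ with average probability at least $\frac12$. In active blocks this event thus has average probability at least $\frac14$, and it implies $|v_t|\ge\epsilon$. Half the blocks are active, so $D\ge\epsilon^2/8$. ∎

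#### B. Parts (b) and (c)

*The subspace.* Take $P$ from (3), and let $d=\lceil C_1rh\rceil$ with $C_1$ large. Apply (F4) to the images under $P^{1/2}$ of $\mathcal C$ and of the unit ball. Their widths are at most $\sqrt h$ and $\sqrt r$. Hence some $\Gamma$ satisfies

$$|\Gamma P^{1/2}g|\ge\tfrac12\sqrt{d/r}\quad(g\in\mathcal C),\qquad\|\Gamma P^{1/2}\|\le2\sqrt d .$$

Let $\Pi$ project onto the row space of $\Gamma P^{1/2}$. Then $|\Pi g|\ge1/(4\sqrt r)$ on $\mathcal C$, so

$$|u|\le\epsilon+4\sqrt r\,|\Pi u|\qquad(u\in K).$$

*The decoder.* Let $g_1,\dots,g_n$ be a $\frac12$-net of $\mathcal C$ with $\log(2n)\le Ch$. By the last display and the minimax theorem, there are vectors $\theta_j$ in the range of $\Pi$ with

$$|\theta_j|\le4\sqrt r,\qquad\max_{u\in K}(g_j-\theta_j)\cdot u\le\epsilon .$$

Put $\|\xi\|_\theta=\max_j|\theta_j\cdot\xi|$. If $u\in K$ and $|u|\ge\epsilon$, then $g_j\cdot u\ge|u|/2$ for some $j$. Thus $|u|\le2\epsilon+2\|u\|_\theta$ throughout $K$.

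Let $\hat u(s)$ be the least-norm minimizer of $\|s-u\|_\theta$ over $K$. If $s=\Pi\bar u+\xi$ with $\bar u\in K$, then $\|\hat u(s)-\bar u\|_\theta\le2\|\xi\|_\theta$. Since $(\hat u(s)-\bar u)/2\in K$,

$$|\hat u(s)-\bar u|\le\min\big(2\rho,\ 4\epsilon+4\|\xi\|_\theta\big). \tag{12}$$

*The error.* Use the link (4), with $S=1+18\rho^2$ and $\eta=\epsilon^2/(4dS)$. Since $\Pi v_t=\Pi u_t-s_t$, we have $s_t=\Pi\bar u_t+\xi_t$, where $\bar u_1=\xi_1=0$ and

$$\bar u_{t+1}=(1-\eta)\bar u_t+\eta u_t\in K,\qquad\xi_{t+1}=(1-\eta)\xi_t+\eta\,\Pi(e_tx_t-v_t).$$

Therefore

$$|v_t|\le|u_t-\bar u_t|+|\xi_t|+|\hat u(s_t)-\bar u_t|. \tag{13}$$

For the first term, use the identity

$$|u_{t+1}-\bar u_{t+1}|^2=(1-\eta)^2|u_t-\bar u_t|^2+|u_{t+1}|^2-|u_t|^2-2\bar u_{t+1}\cdot(u_{t+1}-u_t).$$

The vector $\bar u_{t+1}$ is $\mathcal F_t$-measurable. By (2), the long-run mean of $|u_t-\bar u_t|^2$ is at most $2\rho^2V/\eta\le C\epsilon^2$.

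For the second term, the conditional variance of $e_t$ is $\tau_t^2=\sigma_t^2+|v_t|^2\le S+2|\xi_t|^2$. The vector $e_tx_t-v_t$ is conditionally centered, with covariance $\tau_t^2I+v_tv_t^T$. Hence

$$\mathrm E|\xi_{t+1}|^2\le(1-\eta)\mathrm E|\xi_t|^2+2d\eta^2S,$$

and $\mathrm E|\xi_t|^2\le\epsilon^2$ for all $t$.

For the third term, write $e_i=\tau_i\tilde e_i$, with $\tilde e_i$ standard normal and independent of the past. Regressing $x_i$ on $\tilde e_i$ gives

$$e_ix_i-v_i=v_i(\tilde e_i^2-1)+e_ix_i^\perp .$$

Given the past and $\tilde e_i$, the vector $x_i^\perp$ is centered Gaussian with covariance at most $I$. Put $c_i=\eta(1-\eta)^{t-1-i}$ for $i<t$, so that $\sum c_i^2\le\eta$ and $\sum c_i^4\le\eta^3$. Then $\xi_t=\Pi(X+Y)$, where

$$X=\sum c_iv_i(\tilde e_i^2-1),\qquad Y=\sum c_ie_ix_i^\perp .$$

Orthogonality of martingale differences gives $\mathrm E\|X\|_\theta^2\le16r\,\mathrm E|X|^2\le Cr\eta S\le C\epsilon^2$.

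Let $\Omega=\sum c_i^2e_i^2$. For all real $\lambda$ we have $\mathrm E\exp(\lambda\theta_j\cdot Y-8r\lambda^2\Omega)\le1$. A union bound and integration of the tail give

$$\mathrm E\big[\|Y\|_\theta^2;\ \Omega\le3\eta S\big]\le Cr\eta S\log(2n)\le C\epsilon^2 .$$

Moreover $\Omega\le S\sum c_i^2\tilde e_i^2+2\sum c_i^2|\xi_i|^2\tilde e_i^2$. Chebyshev's and Markov's inequalities give

$$\Pr(\Omega>3\eta S)\le2\eta+2\epsilon^2/S .$$

On this event use the bound $2\rho$ in (12). The third term of (13) then has mean square at most $C\epsilon^2$, which proves (b).

For (c), take $\Pi=I$, $\theta_j=g_j$ and $\eta=\epsilon^2/(hS)$, and run

$$s_1=0,\qquad s_{t+1}=(1-\eta)s_t+\eta y_tx_t,\qquad w_t=\hat u(s_t).$$

Inequality (12) still holds, and the second term of (13) is absent. The other two terms are bounded as before, with $(y_t,u_t)$ in place of $(e_t,v_t)$, with $r$ replaced by one, and with $\tau_t^2\le S$. ∎

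### III. The Proof of Theorem 2

Put $V_1=UV$ and $L=\pi/(2c)$. Then

$$kc^2=D_*/3,\qquad LV_1=2D_*/3,\qquad k^{-1}\ll D_*\ll1 .$$

#### A. The Upper Bound

Constants here may depend on $U$. Write $\phi_t=(\phi(z_{t,i}))_i$ and $\kappa_t=|\phi_t-w_t|$. Let $[\phi]$ denote $\phi$ clipped to $[-\beta,\beta]$, and let $\Gamma$ be a primitive of $\phi+[\phi]$. We use the potential

$$W(z,u)=\sum_i\Gamma(z_i)-u\cdot z,$$

which is bounded below for $u\in K$.

By (5), $\log\phi'$ is $2\beta$-Lipschitz, and $\Gamma''\le2\phi'$. Since $|v_t|\le3U$, the increment $\delta=e_tx_{t,i}$ satisfies, conditionally on the past and for large $k$,

$$\mathrm E[\delta^2e^{2\beta|\delta|}]\le1+3|v_t|^2+C\beta .$$

All expectations below are therefore finite. By Taylor's theorem, the conditional mean of $W(z_{t+1},u_t)-W(z_t,u_t)$ is at most

$$(\phi_t-u_t+[\phi_t])\cdot v_t+(kc^2+X_t)(1+3|v_t|^2+C\beta),\qquad X_t=[\phi_t]\cdot\phi_t .$$

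The definitions of $w_t$ and of the clipping give

$$(\phi_t-u_t)\cdot v_t\le-|v_t|^2-U\kappa_t,\qquad[\phi_t]\cdot v_t\le\beta U-X_t+\beta\sqrt k\,\kappa_t .$$

The leading terms in $X_t$ cancel. Also $kc^2+X_t\le kc^2+\beta\sqrt k(2U+\kappa_t)=o(1)(1+\kappa_t)$. The conditional mean is thus at most

$$-(1-o(1))\big(|v_t|^2+U\kappa_t\big)+kc^2+O(\beta). \tag{14}$$

It remains to account for motion of the target. Integrating (5) gives

$$\|z_t\|_\infty\le L+\beta^{-1}\log\frac{2U+\kappa_t}{\beta}\le L+\beta^{-1}\log\frac4{\beta^2}+\frac{\kappa_t}4=(1+o(1))L+\frac{\kappa_t}4 .$$

Let $m_t=\mathrm E[u_{t+1}-u_t\mid\mathcal F_t]$, so that $\|m_t\|_1\le2U$. Given $\mathcal F_t$, the mean of $W(z_{t+1},u_{t+1})-W(z_{t+1},u_t)$ is

$$-z_{t+1}\cdot m_t\le(1+o(1))L\|m_t\|_1+U\kappa_{t+1}/2 .$$

The last term is absorbed by (14) at the next trial. Summing over $t$ yields

$$D\le(1+o(1))\big(kc^2+LV_1+O(\beta)\big)=(1+o(1))D_* .$$

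#### B. The Lower Bound

*Step 1: a scalar inequality.* For $0\le\alpha<\pi$ define, by continuity at zero,

$$\ell(\alpha)=\frac{\alpha-\sin\alpha\cos\alpha}{2\sin^2\alpha}=-\frac{d}{d\alpha}\Big(\frac\alpha2\cot\alpha\Big).$$

This function increases from $0$ to $\infty$, and $\ell'=1-2\ell\cot\alpha$. Fix $\alpha_0\in(0,\pi)$ and put $\Theta=\ell(\alpha_0)$. As functions of $\ell=\ell(\alpha)\le\Theta$, set

$$G=\alpha_0-\alpha,\qquad H=\tfrac12(\alpha\cot\alpha-\alpha_0\cot\alpha_0),$$

and extend both by zero beyond $\Theta$. They are bounded, continuous and nonnegative, and $dH=\ell\,dG$. Thus $\Psi(\ell)=H(\ell)-\ell G(\ell)$ is convex with derivative $-G$. Its tangent lines give

$$H(\ell)-sG(\ell)\le\Psi(s)\qquad(\ell,s\ge0). \tag{15}$$

For $S=2\cot\alpha_*$, the function $\ell(\alpha)+\pi-\alpha-\frac S2\alpha\cot\alpha$ has derivative $\ell(\alpha)(S-2\cot\alpha)$. Its minimum, attained at $\alpha_*$, is

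$$\pi-\frac{\alpha_*}2\Big(1+\frac{S^2}4\Big)-\frac S4 .$$

The minima for $S$ and $-S$ sum to $3\pi/2-\pi S^2/8$. Optimizing over $S$ shows that, for all $\ell_\pm\in[0,\Theta]$,

$$\frac12\sum_\pm\big(\ell_\pm+G(\ell_\pm)\big)-\frac1\pi\big(H(\ell_+)-H(\ell_-)\big)^2\ge\frac{3\pi}4-(\pi-\alpha_0). \tag{16}$$

*Step 2: the environment.* Set

$$\omega=D_*^{-1/8},\quad a=\omega\sqrt{D_*},\quad\tau=\frac{2L}{\pi a},\quad\nu=\frac{V_1}a,\quad\mu=\frac1{\omega\tau}.$$

Then $a$, $1/\tau$, $\nu\tau$, $\mu\tau$ and $\nu/\mu$ tend to zero. Moreover

$$a^2\nu\tau=\frac{4D_*}{3\pi},\qquad a^4+\nu\log(k/\nu)=o(D_*). \tag{17}$$

For $j=(i,\pm)$, let $a_j$ have the single nonzero entry $\pm a$ in position $i$. With uniform weights we may take $\varsigma=a/\sqrt k$.

The environment starts idle. From the idle state it moves to each $j$ with probability $\nu/(2k)$. In state $j$ it produces samples from $\gamma_j$, and returns to idle with probability $\mu$. It is active with probability at most $\nu/\mu$, and $m_t=-\mu u_t$. It is therefore admissible for large $k$, and $\iota\to1$.

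Fix a symmetric algorithm. We may assume $D\le D_*$. All error terms below are uniform over such algorithms, for fixed $\alpha_0$.

For the analysis only, mark each active state as *fresh* or *old*, inductively in time. Let $p_t$ be the law of $Z_t$ restricted to the event that trial $t$ is idle. Write its restriction to the state "fresh $j$" as $\frac{\nu\tau}{2k}\hat\ell_{t,j}\,p_t$, and put $\ell_{t,j}=\min(\hat\ell_{t,j},\Theta)$. A newly entered state is fresh. A fresh state that survives trial $t$ stays fresh with probability $\min(1,\Theta/\hat\ell_{t,j}(Z_t))$. Otherwise it is old until it ends.

The restriction of the law of $Z_t$ to the event that trial $t+1$ is "fresh $j$" is then

$$\frac{\nu\tau}{2k}\,s_{t,j}\,p_t,\qquad s_{t,j}=(1-\mu)\ell_{t,j}+1/\tau. \tag{18}$$

Its restriction $\tilde p_t$ to the event that trial $t+1$ is idle is $(1-\nu)p_t$ plus a measure of mass at most $\nu$. Hence

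$$p_{t+1}=\tilde p_tM_0,\qquad\hat\ell_{t+1,j}\,p_{t+1}=(s_{t,j}\,p_t)M_j. \tag{19}$$

Since $\gamma_j$ has a density with respect to $\gamma$, this also shows that the densities $\hat\ell_{t,j}$ exist.

*Step 3: splitting the error.* Let $D_1$ be the long-run contribution of fresh trials to the excess MSE, and let $D_2$ be that of all other trials. Put $\bar\ell=\langle\mathrm{avg}_j\ell_{t,j}\rangle$.

By (18), fresh trials have long-run frequency $\nu\tau(\bar\ell+o(1))$. Since $s_{t,j}\le\Theta+1$ and $p_t\le2\tilde p_t$, the long-run average of $\mathrm E[|w_t|^2;\text{fresh}]$ is $O(\nu\tau D_*)=o(D_*)$. Cauchy–Schwarz and (17) give

$$D_1=\frac{4D_*}{3\pi}\,\bar\ell+o(D_*). \tag{20}$$

Use the reference law $\gamma_j$ in state "fresh $j$", and $\gamma$ elsewhere. The relative entropy at a fresh trial is $|w_t|^2/(2(1-a^2))$, and (6) applies at the others.

The marked state takes $4k+1$ values and changes at an average rate of at most $3\nu$. Since $J_t$ is at most the entropy of $\chi_t$ given $\chi_{t-1}$, its average is $O(\nu\log(k/\nu))$. By (17), Lemma 2 applies with $\Delta=D_2+o(D_*)$.

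*Step 4: evolution of the densities.* Let $\Phi_{t,j}=\int\Psi(\ell_{t,j})\,dp_t$. By (19),

$$\Phi_{t+1,j}=\int H(\ell_{t+1,j})\,d(\tilde p_tM_0)-\int G(\ell_{t+1,j})\,d\big((s_{t,j}p_t)M_j\big).$$

In the first integral replace $M_0$ by $M_j$, keeping the difference. Then replace $\tilde p_t$ by $p_t$, at a cost of at most $\nu H(0)$. Applying (15) gives

$$\Phi_{t+1,j}\le\mathrm E\big[H(\ell_{t+1,j})(1-\Lambda_j(x_{t+1},y_{t+1}));\ \chi_{t+1}\text{ idle}\big]+\nu H(0)+\int\Psi(s_{t,j})\,dp_t .$$

The function $G$ is uniformly continuous, and $s_{t,j}-\ell_{t,j}=(1+o(1))/\tau$. Therefore

$$\Psi(s_{t,j})=\Psi(\ell_{t,j})-\big(G(\ell_{t,j})+o(1)\big)/\tau .$$

The bounded quantities $\Phi_{t,j}$ telescope on averaging over time, leaving

$$\langle\mathrm{avg}_jG(\ell_{t,j})\rangle\le\tau\,\big\langle\mathrm{avg}_jH(\ell_{t,j})(1-\Lambda_j)\big\rangle+o(1). \tag{21}$$

*Step 5: conclusion.* Apply (7) with $H_{t,j}=H(\ell_{t,j})$ and $\lambda=2k/(La)$. Coordinate $i$ of $b_t$ is $a\,\delta_{t,i}/(2k)$, where

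$$\delta_{t,i}=H(\ell_{t,(i,+)})-H(\ell_{t,(i,-)}).$$

Both $\lambda\varsigma$ and $1/(\tau\varsigma)$ are of order $\sqrt{D_*}$. The error terms of (7), multiplied by $\tau$, are therefore $O(D_*+\sqrt{D_*}+a)=o(1)$. Also $\tau/\lambda=L^2/(\pi k)=3\pi/(4D_*)$. So (21) becomes

$$\langle\mathrm{avg}_jG(\ell_{t,j})\rangle\le\frac{3\pi}{4}\frac{D_2}{D_*}+\frac1{\pi k}\Big\langle\sum_i\delta_{t,i}^2\Big\rangle+o(1).$$

Average (16) over $i$ and over idle trials, and combine it with this inequality and (20). The terms in $\delta_{t,i}$ cancel, leaving

$$\frac{3\pi}4\cdot\frac{D_1+D_2}{D_*}\ge\frac{3\pi}4-(\pi-\alpha_0)-o(1).$$

Since $D\ge D_1+D_2$, letting $k\to\infty$ and then $\alpha_0\to\pi$ gives $D\ge(1-o(1))D_*$. Every link is a symmetric algorithm, so the theorem follows. ∎
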